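# The Contraction That Certifies a Root of a Square Polynomial System: A $\sqrt{\pi d/2}$ Threshold for the Linear Programming Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linear Programming (LP) method of Sherbrooke and Patrikalakis shrinks a box around the real roots of a polynomial system, but gives no assurance that a small box holds exactly one root. We determine how much shrinking provides this assurance. Consider $n$ equations in $n$ unknowns, where the partial degrees of each equation add up to at most $d\ge2$, and assume exact arithmetic. Suppose that the box produced by one step, enlarged about its center by a factor $\lambda$, still fits in the input box. We prove that if $\lambda\ge L_d+2$, for an explicit number $L_d\sim\sqrt{\pi d/2}$, then either the next step finds no feasible point, or the input box contains exactly one root and that root is simple. For every $n$, we construct systems for which this fails at $\lambda=L_d$. If $\lambda\ge6\sqrt d$ and the root exists, further steps converge quadratically with a constant depending only on $d$ and $\lambda$. With one additional equation, the threshold for uniqueness jumps to between $d$ and $d+1$.

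**Keywords:** CAGD, polynomial systems, Bernstein basis, linear programming, root certification, lower bounds.

## 1 Introduction

Intersection and distance computations in geometric modeling lead to polynomial systems whose real roots must be located in a box. Sherbrooke and Patrikalakis [13] do this by repeatedly replacing the box with the bounding box of a set cut out by convex hulls of control points. They prove that their LP method terminates and that it converges quadratically near a simple root (Corollary 6.5 and Theorem 6.6 of [13]). They also point out two limitations of their subdivision methods: a terminal box need not contain exactly one root, and multiplicities are not revealed without further computation.

In this paper, we ask how far one LP step can shrink a box which does *not* contain exactly one simple root. We prove a lower bound on the resulting box, valid whenever the following step is feasible, and we construct examples which match it. The critical factor is $\sqrt{\pi d/2}+\mathcal O(1)$, where $d$ bounds the sum of the partial degrees of each equation. For $n$ equations of degree $m$ in each of $n$ variables, this is $\sqrt{\pi mn/2}+\mathcal O(1)$. For equations of bounded degree, each involving a bounded number of variables, it is a constant independent of $n$.

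The lower bound is a converse to the convergence theorem of [13]. It is also an existence and uniqueness test which uses nothing but the boxes that the method computes.

Section 2 reviews earlier work, and sections 3 and 4 give the notation and formulation. Section 5 proves the lower bound and an explicit convergence estimate. Section 6 contains the matching constructions and treats overdetermined systems. Examples and concluding remarks follow in sections 7 and 8.

## 2 Literature Review

In one variable, the variation diminishing property certifies a root from the signs of the Bernstein coefficients [6]. In several variables, two classes of tests are in common use.

The first class adds *derivative tests* to a subdivision solver. Elber and Kim [5] prove uniqueness with cones of normals. Mantzaflaris, Mourrain and Tsigaridas [7] and Xu and Yap [14] use Miranda's theorem together with a Jacobian condition. Cheng and Wen [2] use monotonicity conditions on a preconditioned Jacobian.

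The second class consists of *contraction tests*. If the Krawczyk or Hansen–Sengupta operator maps a box to a nonempty subset of its interior, the box contains a unique root [9]. These operators are built from enclosures of the Jacobian. The Earle–Hamilton theorem [4] obtains a unique fixed point from strict inclusion without derivatives, but requires a holomorphic map on a complex domain.

The reduction methods of Mourrain and Pavone [8] and Parkinson et al. [11] converge quadratically near simple roots, as the LP method does. Such theorems pass from a simple root to fast contraction. We know of no earlier theorem in the opposite direction for the multivariate LP step, with any factor. This step is a convex relaxation which encloses no derivatives, and we shall see that strict inclusion is not enough for it.

Our tools are classical. We use blossoms [12], linear programming duality, and Borsuk's theorem [3], whose use in existence tests is discussed in [1]. The first estimate in lemma 5.5 adapts the standard proof that majority maximizes the sum of the linear Fourier coefficients of a Boolean function [10]. The new step is to apply Borsuk's theorem to the *dual multipliers* of the $2n$ linear programs.

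## 3 Notation

1. A *box* is a product of $n$ compact intervals. The box $\lambda C$ has the same center as $C$, with each side multiplied by $\lambda$. We write $Q=[-1,1]^n$.
2. For real $a$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.
3. $\eta=(\eta_1,\eta_2,\ldots)$ is a vector of independent uniform random signs, of the length required by the context. We write $S_d=\eta_1+\cdots+\eta_d$, and $\mathrm E$ for expectation.
4. A function is *multi-affine* if it is affine in each argument separately.

**Definition 3.1** *For $d\ge2$, let*
$$L_d=2^{d-1}\Big/\binom{d-1}{\lfloor (d-1)/2\rfloor}.$$

Stirling's formula gives $L_d=\sqrt{\pi d/2}+\mathcal O(d^{-1/2})$. The classical formula for the mean deviation of the binomial distribution reads
$$\mathrm E|S_d|=d\,\mathrm E[\eta_d\operatorname{sgn}S_d]=d/L_d. \tag{1}$$

We need three facts about the Brouwer degree [3, Chapter 1]. This is an integer $\deg g$ attached to each continuous $g:Q\to\mathbf R^n$ with no zero on $\partial Q$.

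- It is invariant under homotopies with no zero on $\partial Q$.
- If $\deg g\ne0$, then $g(Q)$ contains a neighborhood of $0$.
- If $g(-x)=-g(x)$ for all $x$, then $\deg g$ is odd (Borsuk's theorem).

## 4 Formulation

Let $f=(f_1,\ldots,f_n)$ be real polynomials in $x_1,\ldots,x_n$, with Jacobian matrix $J(x)$. A root is *simple* if $J$ is nonsingular there, and *singular* otherwise.

Suppose $f_k$ is represented in the Bernstein basis of degree $m_j^{(k)}$ in $x_j$. We call $x_j$ a *variable of $f_k$* if $m_j^{(k)}>0$, and assume that each $x_j$ is a variable of some equation. The *degree sum* of $f_k$ is $d_k=\sum_jm_j^{(k)}$. Throughout, $d\ge2$ is an integer with $d_k\le d$ for all $k$.

Fix $k$, and divide the indices $1,\ldots,d_k$ into blocks, the $j$th of size $m_j^{(k)}$. We pass between $\mathbf R^n$ and $\mathbf R^{d_k}$ as follows.

- For $x\in\mathbf R^n$, the point $\hat x\in\mathbf R^{d_k}$ has $x_j$ in every position of block $j$.
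- For a box $B$, the box $\hat B\subset\mathbf R^{d_k}$ repeats the sides of $B$ in the same way.
- For $p\in\mathbf R^{d_k}$, the point $\bar p\in\mathbf R^n$ has as its $j$th coordinate the average of $p$ over block $j$, or $0$ if that block is empty.

If $\ell$ is affine in the variables of $f_k$, then $p\mapsto\ell(\bar p)$ is affine, and its gradient has the same $1$-norm as $\nabla\ell$.

The *blossom* $F_k$ is the multi-affine function on $\mathbf R^{d_k}$ which is symmetric within each block and satisfies $F_k(\hat x)=f_k(x)$. In the variables of $f_k$, the control points over $B$ are the points $(\bar p,F_k(p))$, where $p$ ranges over the vertices of $\hat B$ [12]. Reading convex weights as probabilities, we can state the feasible set of [13, Theorem 6.1] as follows.

**Definition 4.1** *The feasible set $A(B)$ consists of those $x\in\mathbf R^n$ such that, for each $k$, some random vertex $P_k$ of $\hat B$ satisfies*
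$$\mathrm E\,F_k(P_k)=0,\qquad \mathrm E\,(\bar P_k)_j=x_j\quad\text{for every variable }x_j\text{ of }f_k. \tag{2}$$
*One LP step replaces $B$ by $\mathrm{LP}(B)$, the smallest box containing $A(B)$, or discards $B$ if $A(B)$ is empty.*

**Lemma 4.2** *The set $A(B)$ is unchanged if $P_k$ may be any random point of $\hat B$ with finitely many values. Hence $A(B)$ contains every root in $B$, and $B\subset B'$ implies $A(B)\subset A(B')$.*

**Proof:** Given $P_k$, round its coordinates independently to the ends of their intervals, preserving their means. This preserves the expectation of every multi-affine function. For a root $x$, take $P_k=\hat x$. □

**Definition 4.3** *Let $\lambda>1$, and let $C$ be a box with nonempty interior. We say that $B$ contracts into $C$ with factor $\lambda$ if*
$$A(B)\subset C\qquad\text{and}\qquad\lambda C\subset B.$$

Ordinarily $C=\mathrm{LP}(B)$, with any side of length zero slightly widened.

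## 5 The Contraction Test

### 5.1 Motivation for the Test

Two examples show what form a test must take. For $f_1=f_2=x_1+x_2-\delta$ on $[0,1]^2$, with $\delta>0$ small, the LP box is $[0,\delta]^2$ and contains infinitely many roots. A small box is therefore not enough, and we need the margin which definition 4.3 provides.

For $f=1+x^2$ on $[-1,1]$, the Bernstein coefficients are $2,0,2$, so $A(B)=\{0\}$ although there is no root. Contraction in a single step therefore cannot prove existence. However, it suffices that the next step be feasible.

**Theorem 5.1** *Consider $n$ equations in $n$ unknowns with degree sums at most $d$. Suppose $B$ contracts into $C$ with factor $\lambda\ge L_d+2$. If $A(C)$ is empty, then $B$ contains no root. Otherwise $B$ contains exactly one root, and this root is simple.*

By lemma 4.2, the same conclusions hold with $A(\mathrm{LP}(B))$ in place of $A(C)$.

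**Corollary 5.2 (Lower bound)** *For such a system, suppose $B$ contains two roots or a singular root. Then every box $C\supset\mathrm{LP}(B)$ with nonempty interior satisfies $(L_d+2)\,C\not\subset B$.*

Every root in $B$ lies in $A(B)\subset C$, and therefore in $A(C)$. This proves the first assertion of the theorem. For the rest of section 5, we assume that $A(C)\ne\emptyset$. We rescale the coordinates so that
$$\lambda C=Q,\qquad C=[-r,r]^n,\qquad r=1/\lambda,\qquad \rho=1-r.$$
Lemma 4.2 then gives $\emptyset\ne A(C)\subset A(Q)\subset C$.

### 5.2 Establishing Bounds

**Lemma 5.3** *For $d\ge2$, we have $4d/3\le L_d^2\le2d$.*

**Proof:** We have $L_{2i}=L_{2i+1}=4^i/\binom{2i}{i}$ and $L_{2i+2}/L_{2i}=(2i+2)/(2i+1)$. Starting from $i=1$, the sequence $L_{2i}^2/(2i+1)$ therefore increases from $4/3$, while $L_{2i}^2/(2i)$ decreases from $2$. □

**Lemma 5.4** *Let $\kappa=(d-\frac12)/(dL_d)$. Then $1/\kappa<L_d+1$. If $Y=c+a\cdot\eta$, where $c\in\mathbf R$ and $a$ has at most $d$ components, then for every $\sigma>0$,*
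$$\mathrm E[Y_++\sigma Y_-]\ge\frac{2\sigma}{1+\sigma}\,\kappa\,\|a\|_1.$$

**Proof:** By lemma 5.3, $L_d\le d$, so $1/\kappa=L_d+L_d/(2d-1)<L_d+1$.

Pad $a$ with zeros to length $d$. The expectation is a convex function of $a$, invariant under permutations and sign changes of the components. Replacing every component by $\|a\|_1/d$ therefore does not increase it. By homogeneity, it is enough to treat $Y=c+S_d$.

A convex function lies below its chords, so the expectation does not increase when $\eta_d$ is replaced by an independent variable $V$ uniform on $[-1,1]$. The density of $T=S_{d-1}+V$ is the binomial histogram, which is even and nonincreasing on $[0,\infty)$. It is thus a mixture of uniform densities on intervals $[-h,h]$.

For one such uniform variable and $|c|\le h$, the expectation is
$$\frac{(h+c)^2+\sigma(h-c)^2}{4h}\ \ge\ \frac{2\sigma}{1+\sigma}\cdot\frac h2,$$
by the Cauchy–Schwarz inequality. For $|c|>h$, it is larger than at the nearer of $c=\pm h$. Since $h/2$ is the mean absolute value of this variable, mixing gives the lower bound $\frac{2\sigma}{1+\sigma}\mathrm E|T|$.

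Finally, $\mathrm E|S_d|-\mathrm E|T|=\frac12\Pr(S_{d-1}=0)$. This is $0$ for even $d$ and $1/(2L_d)$ for odd $d$. By (1), $\mathrm E|T|\ge\kappa d$. □

**Lemma 5.5** *Let $e\le d$. Suppose $H$ is multi-affine, $U$ is affine, and $|H|\le U$ on $[-1,1]^e$. Then for $p\in[-r,r]^e$ and $\delta\in\mathbf R^e$,*
$$|DH(p)\,\delta|\le\frac{d}{\rho L_d}\,U(p)\,\|\delta\|_\infty,\qquad |D^2H(p)(\delta,\delta)|\le\frac{\sqrt2\,d}{\rho^2}\,U(p)\,\|\delta\|_\infty^2 .$$

**Proof:** Assume $\|\delta\|_\infty=1$. Put $W_1=\delta\cdot\eta$ and $W_2=\sum_{i\ne i'}\delta_i\delta_{i'}\eta_i\eta_{i'}$. Expanding $H$ about $p$ gives
$$\rho\,DH(p)\,\delta=\mathrm E[H(p+\rho\eta)W_1],\qquad \rho^2D^2H(p)(\delta,\delta)=\mathrm E[H(p+\rho\eta)W_2].$$
The point $p+\rho\eta$ lies in $[-1,1]^e$, and each $|W_i|$ is unchanged by $\eta\mapsto-\eta$. Hence the right-hand sides are bounded in absolute value by
$$\mathrm E[U(p+\rho\eta)\,|W_i|]=U(p)\,\mathrm E|W_i|.$$
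By convexity in $\delta$, we have $\mathrm E|W_1|\le\mathrm E|S_d|=d/L_d$. Also $\mathrm EW_2^2\le4\binom d2\le2d^2$, so $\mathrm E|W_2|\le\sqrt2\,d$. □

### 5.3 The Multiplier Map

We now combine the dual solutions of the $2n$ linear programs into one map.

**Lemma 5.6** *There is a continuous map $y:\mathbf R^n\to\mathbf R^n$, with $y(\sigma t)=\sigma y(t)$ for $\sigma\ge0$, which has the following property. For every $t$, there are affine functions $\ell_k^t$ in the variables of $f_k$ such that*
$$y_k(t)F_k(p)\ge\ell_k^t(\bar p)\qquad\text{for }p\in[-1,1]^{d_k}, \tag{3}$$
$$\sum_k\ell_k^t(x)=t\cdot x-r\|t\|_1. \tag{4}$$

**Proof:** First let $t=\pm e_j$ be a signed unit coordinate vector. Maximize $t\cdot x$ subject to (2) over $Q$, the unknowns being $x$ and the probabilities of the vertices. This linear program is feasible, and its value is at most $r$.

Its dual minimizes $\sum_kb_k$ over scalars $b_k,y_k$ and vectors $a_k$ supported on the variables of $f_k$, subject to
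$$\sum_ka_k=t,\qquad y_kF_k(p)\ge a_k\cdot\bar p-b_k\quad\text{at every vertex }p.$$
Take an optimal dual solution and increase $b_1$ until $\sum_kb_k=r$. Put $\ell_k^t(x)=a_k\cdot x-b_k$. The inequality extends from the vertices to the cube because both sides are multi-affine.

For general $t$, add the solutions chosen for $e_j$ and $-e_j$ with weights $(t_j)_+$ and $(t_j)_-$, and sum over $j$. □

Taking $p=\hat x$ in (3) and summing over $k$, we obtain
$$y(t)\cdot f(x)\ge t\cdot x-r\|t\|_1\qquad\text{for }x\in Q. \tag{5}$$

### 5.4 Existence and Uniqueness

Lemma 5.6 bounds certain combinations of the equations from below. We shall show that $y$ is onto, so that *every* combination is bounded from *both* sides.

**Proof of Theorem 5.1:**

*Step 1: If $t\ne0$ and $0\le\sigma\le1$, then $y(t)\ne\sigma y(-t)$.*

For $\sigma=0$, apply (5) with $x_j=\operatorname{sgn}t_j$. The right-hand side is positive, so $y(t)\ne0$.

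Now let $\sigma>0$, and suppose that $y(t)=\sigma y(-t)=y(-\sigma t)$. Write
$$G_k=y_k(t)F_k,\qquad \ell_k=\ell_k^t,\qquad \ell_k'=\ell_k^{-\sigma t},\qquad Y_k=\ell_k-\ell_k'.$$
By (3), $G_k(p)\ge\max(\ell_k,\ell_k')(\bar p)$ on the cube. Therefore
$$(1+\sigma)G_k(p)-(\ell_k'+\sigma\ell_k)(\bar p)\ \ge\ Y_k(\bar p)_++\sigma Y_k(\bar p)_-. \tag{6}$$

Choose $x\in A(C)$, with random vertices $P_k$ of $\hat C$ as in (2). Substitute $p=P_k+\rho\eta$ in (6), with $\eta$ independent of $P_k$, and take expectations. Since $G_k$ is multi-affine, its expectation is $\mathrm E\,G_k(P_k)=0$. Lemma 5.4, applied for each value of $P_k$, gives
$$-(\ell_k'+\sigma\ell_k)(x)\ge\frac{2\sigma}{1+\sigma}\,\kappa\rho\,\|\nabla Y_k\|_1.$$

Sum over $k$. By (4), the left-hand sides add up to $2\sigma r\|t\|_1$, and $\sum_k\nabla Y_k=(1+\sigma)t$. The triangle inequality yields $r\ge\kappa\rho$. Thus $\lambda-1=\rho/r\le1/\kappa<L_d+1$, contrary to the hypothesis.

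*Step 2: The map $y$ has odd degree and is onto.*

By step 1, the homotopy $y(t)-\sigma y(-t)$, $0\le\sigma\le1$, has no zero on $\partial Q$. It ends in an odd map, so $\deg y$ is odd. The image of $y$ contains a neighborhood of $0$, and by homogeneity it is all of $\mathbf R^n$.

*Step 3: There is a root.*

Define $\tau(x)$ by $\tau_j(x)=\operatorname{sgn}(x_j)\,(|x_j|-r)_+$. For $x\in\partial Q$, inequality (5) gives
$$y(\tau(x))\cdot f(x)\ge\sum_j(|x_j|-r)_+^2>0.$$
The linear homotopy from $f$ to $y\circ\tau$ therefore has no zero on $\partial Q$. Neither has the homotopy $y((1-\theta)\tau(x)+\theta x)$, $0\le\theta\le1$, because the argument of $y$ is nonzero there. Hence $\deg f=\deg y\ne0$, and $f$ has a root in $Q\subset B$.

*Step 4: The root is unique and simple.*

Let $v\in\mathbf R^n$ be nonzero. By step 2, there are $t,s$ with $y(t)=v$ and $y(s)=-v$. Put
$$N=\tfrac12(\|t\|_1+\|s\|_1)>0,\qquad h_k=\tfrac12(\ell_k^t-\ell_k^s),\qquad u_k=-\tfrac12(\ell_k^t+\ell_k^s).$$
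Applying (3) to both $t$ and $s$ gives
$$|v_kF_k(p)-h_k(\bar p)|\le u_k(\bar p)\qquad\text{for }p\in[-1,1]^{d_k}. \tag{7}$$
In particular $u_k\ge0$ on $Q$, so $\|\nabla u_k\|_1\le u_k(0)$. Together with (4), this implies
$$\max_Cu_k\le(1+r)\,u_k(0),\qquad\sum_ku_k(0)=rN,\qquad\tfrac12\|t+s\|_1\le rN. \tag{8}$$

Since $|t_j-s_j|+|t_j+s_j|\ge|t_j|+|s_j|$, the vector $\sum_k\nabla h_k=\frac12(t-s)$ has $1$-norm at least $\rho N$. Let $z$ be its vector of signs. For $x\in C$, apply lemma 5.5 to (7) at $p=\hat x$ with $\delta=\hat z$. Summing over $k$ and using (8), we obtain
$$v^TJ(x)\,z\ge\gamma N,\qquad\text{where}\quad\gamma=\rho-\frac{r(1+r)\,d}{\rho L_d}. \tag{9}$$

The inequality $\gamma>0$ is equivalent to $(\lambda-1)^2/(\lambda+1)>d/L_d$. It holds because
$$\frac{(\lambda-1)^2}{\lambda+1}\ge\frac{(L_d+1)^2}{L_d+3}\ge\frac89L_d>\frac34L_d\ge\frac d{L_d}.$$
The second inequality here reduces to $(L_d-3)^2\ge0$, and the last follows from lemma 5.3.

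Neither $z$ nor $N$ depends on $x$, so (9) also holds for any average $\bar J$ of Jacobian matrices over points of $C$. Since $v$ was arbitrary, every such $\bar J$ is nonsingular. For $x,x'\in C$, we have $f(x)-f(x')=\bar J(x-x')$, where $\bar J$ is the average along the segment joining them. Thus $f$ is injective on $C$ and has a nonsingular Jacobian there. All roots in $B$ lie in $C$, so the proof is complete. □

### 5.5 Quadratic Convergence with Explicit Constants

In [13, Theorem 6.6], the neighborhood of quadratic convergence and the error constant depend on the system and are not specified. A somewhat stronger contraction determines both.

**Theorem 5.7** *In theorem 5.1, suppose that $\lambda\ge6\sqrt d$ and $A(C)\ne\emptyset$. Let $C_0=C$ and $C_{i+1}=\mathrm{LP}(C_i)$, without binary subdivision. Let $\omega_i$ be the largest ratio of a side of $C_i$ to the corresponding side of $C$. Then*
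$$\omega_{i+1}\le\frac{8d}{\lambda^2}\,\omega_i^2,\qquad\text{and hence}\qquad\omega_i\le(2/9)^{2^i-1}.$$

**Proof:** Lemma 5.3 gives $6\sqrt d\ge L_d+2$, so there is a root $x^*$. It lies in every $C_i$, and the $C_i$ are nested. Let $w=2r\omega_i$ be the longest side of $C_i$.

Fix $x\in A(C_i)$ and a coordinate $j$. Write $f(x)=\bar J(x-x^*)$, and apply step 4 to the vector $v$ with $v^T\bar J=e_j^T$. By (9), $\gamma N\le z_j\le1$. Moreover,
$$x_j-x_j^*=\sum_kv_kf_k(x).$$

Take random vertices $P_k$ of $\hat C_i$ as in (2), and expand $v_kF_k(P_k)$ about $\hat x$. By symmetry within blocks, the linear term is $v_k\nabla f_k(x)\cdot(\bar P_k-x)$, which has expectation zero. Since $\mathrm E\,F_k(P_k)=0$, the constant term $v_kf_k(x)$ is minus the expected remainder. Taylor's theorem, lemma 5.5, (7) and (8) give
$$|v_kf_k(x)|\le\frac12\cdot\frac{\sqrt2\,d}{\rho^2}\,(1+r)\,u_k(0)\,w^2.$$

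We have $r\le1/6$ and $rd/L_d\le r\sqrt d\le1/6$. Hence $\rho\gamma\ge\frac{25}{36}-\frac7{36}=\frac12$ and $(1+r)/\rho\le\frac75$. Summing over $k$,
$$|x_j-x_j^*|\le\frac{d\,r(1+r)}{\sqrt2\,\rho^2\gamma}\,w^2\le2drw^2.$$
Every side of $C_{i+1}$ is thus at most $4drw^2$, so $\omega_{i+1}\le8dr^2\omega_i^2$. Finally, $\omega_0=1$ and $8dr^2\le2/9$. □

## 6 Optimality of the Threshold

### 6.1 Square Systems

Each conclusion of theorem 5.1 fails once the factor is reduced to about $L_d$.

**Theorem 6.1** *Let $n\ge1$, and let $m_1,\ldots,m_n$ be nonnegative integers with sum $d\ge2$. In each of the following cases, there is a square system with the stated properties, in which $f_1$ is represented in these degrees and the other equations are linear with degree sum $2$.*

1. *For any given $1<\lambda<L_d$, the box $Q$ contracts with factor $\lambda$ and contains two roots.*
2. *The box $Q$ contracts with factor $L_d$ and contains a singular root.*
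3. *The box $Q$ contracts into a box $C$ with factor $L_d$, and $A(C)\ne\emptyset$, but $Q$ contains no root.*

**Proof:** For $0<c<1$, let $f_1$ have the blossom whose values at the vertices of $[-1,1]^d$ are
$$F_1(p)=\frac{|p_1+\cdots+p_d|}{d}-c.$$
Let $f_k=x_k-x_1$ for $k\ge2$. Every point of $A(Q)$ then has the form $(\xi,\ldots,\xi)$, and (2) gives
$$|\xi|=\frac1d\Big|\mathrm E\sum_i(P_1)_i\Big|\le\frac1d\,\mathrm E\Big|\sum_i(P_1)_i\Big|=c.$$
Thus $A(Q)\subset cQ$.

The function $\varphi(\xi)=f_1(\xi,\ldots,\xi)$ is the Bernstein approximant of degree $d$ to $|\xi|-c$ on $[-1,1]$. It is therefore even and convex there. We have $\varphi(\pm1)=1-c>0$ and, by (1), $\varphi(0)=1/L_d-c$.

*Case I:* Take $c=1/\lambda$. Then $\varphi(0)<0$, and there are two roots.

*Case II:* Take $c=1/L_d$. Then $\varphi(0)=\varphi'(0)=0$. The origin is a root, and $J(0)$ annihilates $(1,\ldots,1)$.

*Case III:* Let $C=L_d^{-1}Q$. For $c=1/L_d$, the values of $F_1$ at the vertices of $\hat C$ have average $F_1(0)=0$. They are not all zero, since $F_1$ is a nonzero multi-affine function. Hence $F_1(p)=F_1(-p)<0$ at some vertex $p$ of $\hat C$.

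Now decrease $c$ slightly, keeping $C$ fixed and keeping this inequality. Then $\varphi\ge\varphi(0)=F_1(0)>0$, so $Q$ contains no root. However, a suitable mixture of $p$, $-p$ and $0$, with equal weights on $\pm p$, satisfies (2) for $k=1$ and $x=0$. The other equations vanish at $0$. By lemma 4.2, $0\in A(C)$. □

For every $n$, the optimal threshold in theorem 5.1 thus lies in $[L_d,\,L_d+2]$.

### 6.2 More Equations than Unknowns

Section 7.2.2 of [13] observes that the LP method also applies to overdetermined systems, and definitions 4.1 and 4.3 carry over unchanged. Step 2 above does not, since $y$ now maps into a space of higher dimension. A single extra equation changes the order of the threshold.

**Theorem 6.2** *Consider any number of equations in $n$ unknowns, with degree sums at most $d$. If $B$ contracts with factor $\lambda>d+1$, then it contains at most one root, and the Jacobian has rank $n$ at such a root. Conversely, for every $n$ and every $1<\lambda<d$, there is such a system of $n+1$ equations for which $Q$ contracts with factor $\lambda$ and contains two roots.*

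**Proof:** For $0<\sigma<1$, put
$$\alpha=(1+\sigma)^d,\qquad\beta=(1-\sigma)^d,\qquad c=\sigma\,\frac{\alpha+\beta}{\alpha-\beta}=\frac{\sigma}{\tanh(d\operatorname{artanh}\sigma)}.$$
Concavity of $\tanh$ on $[0,\infty)$ gives $c\ge1/d$. Also $c\to1/d$ as $\sigma\to0$.

For the first assertion, rescale as in section 5.1, so that $A(Q)\subset C=[-r,r]^n$ and $r<\rho$. Two distinct roots can be written as $x\pm\sigma q$, with $x\in C$, $\|q\|_\infty=\rho$ and $0<\sigma<1$. Define
$$W=\frac{\alpha\prod_{i=1}^d(1+\sigma\eta_i)-\beta\prod_{i=1}^d(1-\sigma\eta_i)}{\alpha-\beta}.$$
The first term of the numerator is at least $\alpha\beta$, and the second is at most $\alpha\beta$, so $W\ge0$. Moreover, $\mathrm EW=1$ and $\mathrm E[W\eta_i]=c$.

Let $P_k\in\hat Q$ have coordinates $\hat x_i+\eta_i\hat q_i$. Since $F_k$ is multi-affine,
$$\mathrm E[WF_k(P_k)]=\frac{\alpha f_k(x+\sigma q)-\beta f_k(x-\sigma q)}{\alpha-\beta}=0.$$
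Using $W$ as a probability density, we find that $x+cq\in A(Q)$. By symmetry, $x-cq\in A(Q)$. Both points lie in $C$, so $\rho/d\le r$. This says that $\lambda\le d+1$, a contradiction.

If instead $x$ is a root with $J(x)q=0$ and $\|q\|_\infty=\rho$, use $W=1+S_d/d$. Then $\mathrm E[WF_k(P_k)]=f_k(x)+\nabla f_k(x)\cdot q/d=0$, and the same argument applies with $c=1/d$.

For the converse, choose $\sigma$ so that $c\le1/\lambda$, and put
$$g(\xi)=\xi-c+\frac{2\sigma}{\alpha-\beta}\,(1-\xi)^d.$$
Then $g(\pm\sigma)=0$, and the blossom of $g$ is at least $\bar p-c$ on the cube. Take the equations $g(x_1)=0$, $g(-x_1)=0$, and $x_k-x_1=0$ for $k\ge2$. They have two common roots in $Q$, and (2) gives $A(Q)\subset cQ$. □

For overdetermined systems, no factor makes the existence conclusion of theorem 5.1 true. The equations $x=0$ and $x^2-r^2=0$ have no common root, although both $[-1,1]$ and $[-r,r]$ have feasible set $\{0\}$ for every $0<r<1$.

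## 7 Examples and Applications

The factor required by theorem 5.1 is small for the degrees which occur in geometric modeling. The values below are rounded up.

| $d$ | 2 | 4 | 6 | 20 | 100 |
|---|---|---|---|---|---|
| $L_d+2$ | 4 | 4.67 | 5.2 | 7.68 | 14.57 |

### 7.1 A Circle and an Ellipse

Section 7.1.1 of [13] intersects a circle with an ellipse, so that $d=4$. The third and fourth boxes reported for the LP method are
$$B=[0.80012077,\,0.94619865]\times[0.38069053,\,0.48248792],$$
$$C=[0.88925091,\,0.89831844]\times[0.44364954,\,0.44931108].$$
Here $11\,C\subset B$, and the following step is feasible. Taking these computed boxes as correct, theorem 5.1 shows that $B$ contains exactly one intersection and that it is transversal. Only the degrees of the equations enter this check.

### 7.2 A Box on Which the Jacobian Vanishes

Let $d\ge5$ and $r=1/(L_d+2)$, and consider
$$f(x)=x-r+2r\Big(\frac{1-x}2\Big)^d$$
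on $B=[-1,1]$. Its blossom is within $r$ of $\bar p$, so $B$ contracts into $[-r,r]$ with factor $L_d+2$. Yet $f'(-1)=1-dr<0$ and $f'(1)=1$. Theorem 5.1 can therefore apply to an input box on which any test requiring a nonsingular Jacobian fails.

### 7.3 Recognizing Simple Roots

Let $B$ be a cube of side $h$ centered at a root of a square system. If the root is simple, then $\mathrm{LP}(B)$ has sides $\mathcal O(h^2)$ by [13, Theorem 6.6]. It therefore lies in $(L_d+2)^{-1}B$ for all small $h$. If the root is singular, corollary 5.2 shows that this inclusion fails for every $h$. A root is thus simple exactly when the inclusion holds for some such cube.

## 8 Concluding Remarks

For square systems, contraction by a factor of about $\sqrt{\pi d/2}$, followed by one feasible step, proves that a box holds a single simple root. The factor does not depend on the coefficients or their conditioning, and it depends on the dimension only through $d$.

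Our results assume that the feasible sets are computed exactly. In floating point, any rigorous outer enclosure of $A(B)$ can serve as $C$, which suffices for uniqueness and simplicity. Existence also requires a verified feasible point for the second step. The test needs a margin on all sides, so a root close to a face of the current box may require a new box placed around it.

We have located the optimal threshold within an interval of length two. Its exact value remains open, as does the corresponding threshold for the barycentric Bernstein basis.
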